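# The Onset of Computation: Additive Circuits and an $s^{3/2}$ Transition in the Universal-AND Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Newgas trained a layer of $d$ neurons to expose, through a linear readout, all pairwise ANDs of $m$ Boolean inputs, exactly $s$ of them active. When $s$ was large and $d$ was small, some runs ignored the AND and simply added their inputs. We show that such additive circuits can be globally optimal for the class-balanced squared loss, even against arbitrary nonlinear encoders.

For $s\ge4$ and $3s\le m-1\le 3s\sqrt{s-1}$, the unique optimal output at width $m-1$ is additive. With $m=100$ this covers $11\le s\le33$. For $s\to\infty$ and $s\ll d<m$, the best additive loss is $\frac1{18}+\frac s4(\frac1d-\frac1m)+o(s/d)$, and no encoder improves on it at order $s/d$ while $d\le3.67\,s^{3/2}$. If $m\gg d$, a binary-weighted ReLU layer does improve on it at $d=4.49\,s^{3/2}$.

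| Width $d\sim x\,s^{3/2}$ | What is proved |
|---|---|
| $x\le3.67$ | Additive circuits are optimal up to $o(s/d)$ |
| $x\ge4.49$ | A ReLU layer beats all additive circuits of the same width |
| $x\le7.34$ | No encoder reaches the noiseless additive loss $1/18$ |
| $x\ge9.36$ | A ReLU layer has loss below $1/18$ |

**Figure 1:** The transition, for fixed $x>0$, $s\to\infty$ and $m/d\to\infty$.

## 1 Introduction

A model performs **compressed computation** when it evaluates more nonlinear functions than it has neurons [3]. The **Universal-AND problem** [8] is a test case: from $m$ sparse inputs, a layer must make all $\binom m2$ pairwise ANDs linearly readable.

Newgas [10] trained this model with a loss that weights the cases $0\wedge0$, $0\wedge1$ and $1\wedge1$ equally. Training usually found a **Binary Weighted Circuit**, whose squared error was estimated as $O(s^2/d)$. From about $s=10$ at $m=100$, and mainly for $d\le m$, it found degenerate solutions instead. One of these was an **additive circuit**, in which each output is a sum of one term per input.

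We ask whether a better network was available. The estimate $s^2/d$ does not decide this, because it only becomes informative near $d=s^2$. Below that width, a neuron can either reduce the noise in the stored inputs or start to represent their products. We find that the second use first pays off at width of order $\min(m,s^{3/2})$. The lower bounds allow any function of the input as the hidden layer, so they also cover deeper encoders and other activations.

The main results are:

- An exact optimality theorem for the additive circuit at width $m-1$, when $s\ge4$ and $3s\le m-1\le3s\sqrt{s-1}$ (Theorem 1).
- The optimal loss up to $o(s/d)$, attained by an additive ReLU circuit, when $s\to\infty$, $s\ll d<m$ and $d\le\sqrt{27/2}\,s^{3/2}$ (Theorem 2).
- A binary-weighted construction showing that, for $m\gg d$, the constant $\sqrt{27/2}$ cannot be raised by more than 23% (Theorem 3).

## 2 Related Work

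Hänni et al. [8, *Mathematical Models of Computation in Superposition*] introduce Universal-AND and give constructions with small error. Adler and Shavit [1, *On the Complexity of Neural Computation in Superposition*] bound the neurons and parameters needed for correct computation. We study what is optimal when the layer is too narrow for small error.

Garg, Kleinberg and Peng [6, *How Many Features Can a Language Model Store Under the Linear Representation Hypothesis?*] prove nearly matching worst-case bounds for linear storage and readout. Li et al. [9, *The Ball and the Box*] find sharp widths for threshold gates on Gaussian codes, and also bound the width of unrestricted codes with threshold readouts. Those error criteria differ from the squared loss used here.

Scherlis et al. [11, *Polysemanticity and Capacity in Neural Networks*] explain which features a model represents by comparing their marginal returns on a limited capacity. We apply that idea to polynomial degrees. Lemma 1 is a rank–trace argument in the tradition of Welch [12]. Loss plateaus indexed by degree are known for random features and kernels [7].

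Our constructions use the cells of a Bloom filter [2], a mechanism also reported in a network trained on another task [13]. Sorting neurons into classes by their weights on two inputs is taken from [10].

## 3 Background And Setup

Let $S$ be a uniform $s$-subset of $[m]$ with indicator vector $v$. Throughout, $s\ge2$ and $m>3s$.

A **network** of width $d$ consists of any map $S\mapsto y(S)\in\mathbb R^d$, together with one output $z_{ij}$, affine in $y$, for each unordered pair. It is a **ReLU network** if $y=\operatorname{ReLU}(Wv+\mathbf b)$. It is **additive** if $z_{ij}=f_i(S)+f_j(S)$ for some functions $f_i$.

Choose the pair $\{i,j\}$ uniformly and put $t=v_i+v_j$. The loss is

$$L=\frac13\sum_{\tau=0}^2\mathbb E\big[(z_{ij}-v_iv_j)^2\mid t=\tau\big].$$

This is the square of the reweighted RMS loss in [10], without weight decay. The three values of $t$ have probabilities

$$(\pi_0,\pi_1,\pi_2)=\frac{\big((m-s)(m-s-1),\ 2s(m-s),\ s(s-1)\big)}{m(m-1)},$$

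of which $\pi_0$ is the largest. We write $q=s/m$ and $\varepsilon=s/d$.

## 4 Method

We describe a network by the mean $\mu_t$ and variance $V_t$ of its output given $t$, taken over both the input and the pair. Define

$$\kappa=\mu_0-2\mu_1+\mu_2,\qquad b=\frac{\mu_2-\mu_0-1}{2},\qquad a=\frac{\operatorname{Cov}(\mu_t,t)}{\operatorname{Var}t}.$$

The **interaction** $\kappa$ is $1$ for an exact AND and $0$ for every additive network. The slope $a$ is a convex combination of $\mu_1-\mu_0$ and $\mu_2-\mu_1$, so

$$|a-\tfrac12|\le|b|+|\kappa|/2.$$

Project $(\mu_0,\mu_1,\mu_2-1)$ onto the orthogonal vectors $(1,-2,1)$ and $(-1,0,1)$. This gives

$$L\ge\frac{(1-\kappa)^2}{18}+\frac23b^2+\frac{V_0+V_1+V_2}{3}.\tag{1}$$

Additive networks of any width therefore have $L\ge1/18$. The output

$$z_{ij}=\frac{v_i+v_j}2-\frac16\tag{2}$$

attains this value.

The proofs make the following accounting precise. Spending $d_1$ dimensions on the inputs leaves noise costing about $s/(4d_1)$. Spending $d_2$ dimensions on products saves at most about $d_2/(54s^2)$. The marginal values agree when $d_1^2=\frac{27}2s^3$.

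## 5 Results

### 5.1 The Additive Circuit

**Theorem 1.** *Let $s\ge4$ and $3s\le m-1\le3s\sqrt{s-1}$. Every network of width $d\le m-1$ has $L\ge1/18$, with equality only for the output (2). That output requires width $m-1$, and a ReLU network of this width computes it. At width $m$, some ReLU network has $L<1/18$.*

For $m=100$ the hypothesis holds for $11\le s\le33$. The degenerate runs in [10] began at $s=10$.

For the asymptotic results, put

$$L_{\rm add}=\frac1{18}+\frac s4\Big(\frac1d-\frac1m\Big),\qquad x_0=\sqrt{27/2}=3.674\ldots$$

**Theorem 2.** *Suppose $s\to\infty$, $d/s\to\infty$, $d<m$ and $d/s^{3/2}\to x\in[0,\infty)$.*

*(a) The least loss of an additive network is $L_{\rm add}+o(\varepsilon)$. An additive ReLU network with $W_{ki}\in\{0,-1\}$ attains this up to $o(\varepsilon)$.*

*(b) Every network satisfies*
$$L\ge L_{\rm add}-\frac\varepsilon4\Big(\frac{x}{x_0}-1\Big)_+^2-o(\varepsilon).$$

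*(c) If $x<x_0$, every network with $L\le L_{\rm add}+o(\varepsilon)$ has $\kappa=o(\varepsilon)$. For any $x$ and fixed $\delta>0$, every network with $L\le L_{\rm add}-\delta\varepsilon$ has $\kappa\ge(9\delta-o(1))\varepsilon$.*

### 5.2 The Binary Weighted Circuit

Define

$$x_1=\frac{\sqrt{63(1-\ln2)/2}}{\ln2}=4.485\ldots,\qquad x_2=\sqrt{\tfrac92(e-1)(6e-5)}=9.351\ldots$$

**Theorem 3.** *Suppose $s\to\infty$ and $d/s^{3/2}\to x\in(0,\infty)$. For large $s$, ReLU networks with $W_{ki}\in\{0,-1\}$ achieve the following, with $\delta=\delta(x)>0$.*

*(a) If $x>x_1$ and $m/d\to\infty$, then $L\le L_{\rm add}-\delta\varepsilon$.*

*(b) If $x>x_2$, then $L\le\frac1{18}-\delta\varepsilon$, for any $m$.*

**Corollary.** *Let $d^*$ be the least width at which a loss below $1/18$ is possible. For large $s$ and all $m>3s$,*
$$d^*=\Theta\big(\min(m,s^{3/2})\big).$$
*If also $m/s^{3/2}\to\infty$, then eventually $7.34\le d^*/s^{3/2}\le9.36$. Both claims hold for arbitrary networks and for ReLU networks.*

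## 6 Analysis

### 6.1 Circuit Analysis

The constructions in this section use neurons $\operatorname{ReLU}(1-\sum_{i\in T}v_i)$, which compute the NOR of a set $T$. Since exactly $s$ inputs are active, a constant can be added to all weights and absorbed in the bias. These neurons can therefore also be written in the dense two-valued form of [10].

**Proof of the upper bound in Theorem 2(a).** Suppose $u_i$ is affine in the neurons and equals $1$ whenever $i\in S$. Output $z_{ij}=(u_i+u_j)/2-1/6$. Expanding the loss, the terms linear in $u$ cancel between $t=0$ and $t=1$, leaving

$$L=\frac1{18}+\frac\eta4+\frac16\mathbb E[u_iu_j\mid t=0],\qquad\eta=\mathbb E[u_i^2\mid i\notin S].$$

The last expectation in $L$ is at most $\mathbb E\bar u^2$, where $\bar u(S)$ is the average of $u_i$ over $i\notin S$. So it suffices to obtain $\eta\le\varepsilon-q+o(\varepsilon)$ and $\bar u=O(\varepsilon)$. Passing to subsequences, assume $d/m\to r\in[0,1]$.

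*Case $r=0$.* Partition the inputs into $d$ nearly equal buckets, and let $u_i$ be the OR of the bucket of $i$. At most $sm/d$ inactive inputs share a bucket with an active one. Hence $\eta$ and $\bar u$ are at most $\varepsilon/(1-q)$. This suffices because $q=o(\varepsilon)$.

*Case $r>0$.* Fix a large $n=2^k$ and put $\ell=\lfloor r(n-1)\rfloor-1$. Split the inputs into blocks of size $n(n-1)$, allowing one incomplete block. Within a block, give the inputs distinct labels from $(\mathbb F_2^k\setminus\{0\})\times\mathbb F_2^k$.

Let $\Omega=\mathbb F_2^k\times\Omega'$, where $\Omega'\subseteq\mathbb F_2^k$ has size $\ell$. For $\omega\in\Omega$ write $\omega(i)=(-1)^{\omega\cdot i}$. Every label satisfies $\sum_\omega\omega(i)=0$. In each block define

$$g_\omega=2\operatorname{OR}\{v_i:\omega(i)=1\}-\operatorname{OR}(\text{block}),\qquad u_i=\frac1{|\Omega|}\sum_\omega(1+\omega(i))g_\omega .$$

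A block uses $n\ell+1<rn(n-1)$ neurons, so the total is eventually at most $d$.

We always have $|u_i|\le1$. Also $u_i=1$ if $i$ is active, and $u_i=0$ if its block has no active input. If $i'\ne i$ is the only active input in the block, then $u_i=|\Omega|^{-1}\sum_\omega\omega(i+i')$. By Parseval's identity, the squares of these values sum over $i'\neq i$ to at most $n/\ell-1$. Two or more other inputs of the block are active with probability $O(q^2)$. Thus

$$\eta\le q(n/\ell-1)+o(q),\qquad\bar u=O(q).$$

As $n$ grows, $n/\ell\to1/r$, and $q/r\sim\varepsilon$. Letting $n\to\infty$ slowly completes the construction. ∎

**Proof of Theorem 3.** Here $\varepsilon=\Theta(s^{-1/2})$, so $1/s=o(\varepsilon)$. Fix $f\in(0,1]$ and $c,c'>0$. Put each input into the set $T_k$ of neuron $k$ independently with probability $p_k$. Take $p_k=c/s$ for a first group of $\lfloor fd\rfloor$ neurons and $p_k=c'/s$ for the rest. Write

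$$\rho_k=(1-p_k)^s,\qquad\nu_k=\rho_k^{-1}-1,\qquad\nu=e^c-1,\qquad\theta=\frac{fc}{e^c-1}+\frac{(1-f)c'}{e^{c'}-1}.$$

Fix a pair, and sort the neurons into four classes according to $T_k\cap\{i,j\}$. Summing over the class $\{i\}$, set

$$K_i=\sum_k\frac1{\nu_k},\qquad u_i=\frac1{K_i}\sum_k\frac{y_k}{\rho_k\nu_k}.$$

Define $K_j$ and $u_j$ likewise. By Chernoff's bound, $K_i$ and $K_j$ equal $(1+o(1))\theta/\varepsilon$ except with probability $o(\varepsilon)$. In the exceptional case, output $0$.

Call the pair *linked* if some first-group neuron contains both inputs. This has probability $(1+o(1))fdc^2/s^2=(fc^2x^2+o(1))\varepsilon$. For a linked pair, take the first such neuron and set $u_{ij}=y_k/\rho_k$ and $\lambda=1/(1+6\nu)$. Otherwise set $\lambda=0$. Output

$$z_{ij}=\frac{5+\lambda}6-\frac{1+\lambda}2(u_i+u_j)+\lambda u_{ij}.$$

Condition on the classes and on $S$. The three $u$'s are then independent, and each vanishes if one of its indices is active. Otherwise:

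- $u_i$ has mean $1+O(1/s)$ and variance $(1+O(1/s))/K_i$, and similarly for $u_j$.
- $u_{ij}$ has mean $1$ and variance $\nu+O(1/s)$.

Up to $O(1/s)$, the mean errors for $t=0,1,2$ are $(1-\lambda)(-1,2,-1)/6$. So the expected loss of this pair, given the classes, is

$$\frac{(1-\lambda)^2}{18}+\frac{\lambda^2\nu}3+\frac{(1+\lambda)^2\varepsilon}{4\theta}+o(\varepsilon).$$

For both values of $\lambda$, the first two terms sum to $(1-\lambda)/18$. Averaging over classes and pairs, some choice of the sets has

$$L\le\frac1{18}+\frac\varepsilon4\left[\frac1\theta-\frac{2fc^2x^2}{9(1+6\nu)}\right]+o(\varepsilon).$$

For (a), take $c=\ln2$ and let $c'\to0$. Then $\theta\to1-f(1-\ln2)$, and the bracket becomes $1/\theta-(1-\theta)x^2/x_1^2$. If $x>x_1$, this is below $1$ for small $f$. Since $q=o(\varepsilon)$, part (a) follows.

For (b), take $f=c=1$. The bracket equals $(e-1)(1-x^2/x_2^2)$, which is negative. ∎

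### 6.2 Circuit Efficiency

Give functions of $S$ the inner product $\langle f,g\rangle=\mathbb Efg$. Let $H_1$ be the mean-zero polynomials of degree at most one in $v$. Let $H_2$ be the polynomials of degree at most two that are orthogonal to $H_1$ and to constants. We use the standard fact [4, 5] that these are non-isomorphic irreducible representations of the symmetric group, with dimensions

$$n_1=m-1,\qquad n_2=m(m-3)/2.$$

Write $P_1,P_2$ for the orthogonal projections onto them. Given a network, let $P$ be the orthogonal projection onto $(P_1+P_2)\operatorname{span}(y_1,\dots,y_d)$. Define

$$d_\ell=\operatorname{tr}(PP_\ell).$$

Then $0\le d_\ell\le n_\ell$ and $d_1+d_2\le d$. Every output satisfies $Pz_{ij}=(P_1+P_2)z_{ij}$. We also need the constants

$$\sigma_1^2=\operatorname{Var}t=\frac{2s(m-2)\,\pi_0}{m(m-s-1)},\qquad\sigma_2^2=\Big(\frac1{\pi_0}+\frac4{\pi_1}+\frac1{\pi_2}\Big)^{-1}=\frac{s(s-1)\,\pi_0}{(m-1)(m-2)}.$$

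**Lemma 1.** *Put $\alpha_1=\sigma_1a$ and $\alpha_2=\sigma_2\kappa$. Every network satisfies*

$$\sum_t\pi_tV_t\ge\sum_{\ell=1}^2\alpha_\ell^2\Big(\frac{n_\ell}{d_\ell}-1\Big).$$

*If $d_\ell=0$, then $\alpha_\ell=0$ and that term is omitted.*

**Proof.** Let $h_1(t)=(t-2q)/\sigma_1$, and let $h_2$ take the values $\sigma_2(1/\pi_0,-2/\pi_1,1/\pi_2)$. Then $1,h_1,h_2$ are orthonormal under $\pi$, and $\alpha_\ell=\mathbb E[z_{ij}h_\ell(t)]$.

For a fixed pair, $h_{\ell,ij}=h_\ell(v_i+v_j)$ lies in $H_\ell$. For $\ell=2$ this holds because $\mathbb E[v_k\mid v_i+v_j]$ is affine in $v_i+v_j$ for every $k$.

The operator $\mathbb E_{ij}\,h_{\ell,ij}\otimes h_{\ell',ij}$ commutes with permutations. By Schur's lemma it is $0$ when $\ell\ne\ell'$. When $\ell=\ell'$ it has trace one, so it equals $P_\ell/n_\ell$.

Now consider families of functions indexed by pairs, with inner product $\mathbb E_{ij}\langle\cdot,\cdot\rangle$. The families $1$, $Ph_{1,ij}$ and $Ph_{2,ij}$ are orthogonal, with squared norms $1$, $d_1/n_1$ and $d_2/n_2$. Their inner products with $z$ are $\mathbb Ez$, $\alpha_1$ and $\alpha_2$. Bessel's inequality gives

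$$\operatorname{Var}z\ge\sum_\ell\alpha_\ell^2n_\ell/d_\ell.$$

Finally, $\operatorname{Var}z=\alpha_1^2+\alpha_2^2+\sum_t\pi_tV_t$. ∎

**Proof of Theorem 1.** Since $d_1+d_2\le n_1$, Cauchy–Schwarz gives

$$\sum_\ell\frac{\alpha_\ell^2n_\ell}{d_\ell}\ge\frac{\big(|\alpha_1|\sqrt{n_1}+|\alpha_2|\sqrt{n_2}\big)^2}{n_1}.$$

As $\pi_0$ is the largest class probability, Lemma 1 yields

$$\tfrac13(V_0+V_1+V_2)\ge A|a\kappa|+B\kappa^2,$$

where

$$A=\frac{2\sigma_1\sigma_2}{3\pi_0}\sqrt{\frac{n_2}{n_1}}=\frac{2s\sqrt{s-1}}{3(m-1)}\sqrt{\frac{m-3}{m-s-1}}\ge\frac29,$$

$$B=\frac{\sigma_2^2}{3\pi_0}\Big(\frac{n_2}{n_1}-1\Big)=\frac{s(s-1)}{6(m-1)}\Big(1-\frac{2m}{(m-1)(m-2)}\Big)\ge\frac{\sqrt3}{18}\cdot\frac45>\frac2{27}.$$

These bounds use $m-1\le3s\sqrt{s-1}$, $s\ge4$ and $m\ge13$. Insert them into (1), together with $|a|\ge\frac12-|b|-|\kappa|/2$. The result is

$$L-\frac1{18}\ge\frac23\Big(|b|-\frac{|\kappa|}6\Big)^2+\Big(B-\frac2{27}\Big)\kappa^2\ge0.$$

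If $L=1/18$, then $\kappa=b=0$, and (1) forces every $V_t=0$. So $z_{ij}=t/2+\text{const}$, and only the constant $-1/6$ gives this loss.

Modulo constants, the outputs (2) span $H_1$, so they require $d\ge m-1$. The neurons $v_1,\dots,v_{m-1}$ suffice, because $\sum_iv_i=s$. Adding the neuron $\operatorname{ReLU}(v_1+v_2-1)$ makes one output exact and lowers the loss. ∎

Lemma 1 mostly constrains the common case $t=0$. To get the constant in $L_{\rm add}$, we must also show that the encoder cannot suppress this noise in the rare case $t=1$. The next lemma does so, and is proved in Appendix B.

**Lemma 2.** *In the setting of Theorem 2, suppose $\mu_t=O(1)$ and $V_t=O(\varepsilon)$ for all $t$, and $s/d_1=O(\varepsilon)$. Then*
$$V_1\ge a^2(s/d_1-q)-o(\varepsilon).$$

**Proof of the rest of Theorem 2.** We have $q<\varepsilon\to0$ and $d/s^2=(x^2+o(1))\varepsilon$. We may assume $L\le\frac1{18}+\varepsilon$, so the $\mu_t$ are bounded. Since $\sigma_1^2\sim2q$, $\sigma_2^2n_2\sim s^2/2$ and $d=o(n_2)$, Lemma 1 gives

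$$\sum_t\pi_tV_t\ge(1-o(1))\left[2a^2q\Big(\frac{n_1}{d_1}-1\Big)+\frac{\kappa^2s^2}{2d_2}\right].\tag{3}$$

With (1), this implies $\varepsilon\ge-\kappa/9+\kappa^2s^2/(7d)$ for large $s$. Hence $\kappa=O(\varepsilon)$. Returning to (1), we get $V_t=O(\varepsilon)$ and $b=o(1)$, so $a\to1/2$.

Both terms in (3) are therefore $O(\varepsilon)$. In particular $s/d_1=O(\varepsilon)$, and Lemma 2 applies. The left side of (3) is $V_0+o(\varepsilon)$. Combining (1), (3) and Lemma 2,

$$L-\frac1{18}\ge\frac14\Big(\frac s{d_1}-q\Big)-\frac\kappa9+\frac{\kappa^2s^2}{6d_2}-o(\varepsilon).\tag{4}$$

Since $d_1\le d$, this gives $L\ge L_{\rm add}-\kappa/9-o(\varepsilon)$. That proves the lower bound in (a) and the second claim in (c).

The two $\kappa$ terms in (4) sum to at least $-d_2/(54s^2)$. Put $\theta=d_1/d$, so that $d_2\le(1-\theta)d$. Then

$$L-L_{\rm add}\ge\frac\varepsilon4(1-\theta)\Big(\frac1\theta-\frac{x^2}{x_0^2}\Big)-o(\varepsilon).$$

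The minimum over $\theta\in(0,1]$ is at $\theta=\min(1,x_0/x)$, which gives (b).

Finally, suppose $x<x_0$ and $L\le L_{\rm add}+o(\varepsilon)$. The last display forces $\theta\to1$, so $d_2=o(d)$. Then (3) gives $\kappa^2=O(\varepsilon d_2/s^2)=o(\varepsilon^2)$. ∎

**Proof of the Corollary.** The optimal loss is nonincreasing in $d$. The width-$m$ network in Theorem 1 exists for all $m$ and $s$. Together with Theorem 3(b), it gives the upper bounds.

If $m-1\le3s\sqrt{s-1}$, Theorem 1 gives $d^*=m$. Otherwise take $d=\lfloor s^{3/2}\rfloor\le(\frac13+o(1))m$. Theorem 2(b) then gives $L>1/18$ for large $s$. When $m/s^{3/2}\to\infty$, the same theorem gives $L>1/18$ for every $x<2x_0=7.348\ldots$ ∎

## 7 Limitations

For $m\gg d$, the end of the additive phase is located only between $3.67\,s^{3/2}$ and $4.49\,s^{3/2}$. We have not found its exact constant or shown that a limiting constant exists. Theorem 1 does not cover $m=100$, $s=10$, the first degenerate setting reported in [10].

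The results concern global optima without weight decay, and make no claim about training dynamics. The trained additive circuits in [10] had slope about $0.4$. That is the best slope when the output has no constant term, whereas (2) has slope $1/2$.

The linear readout is essential. Thresholding (2) would compute AND exactly.

## 8 Conclusion

Under the balanced loss, a narrow network that only adds its inputs can be optimal. The width needed to beat the noiseless additive circuit is of order $\min(m,s^{3/2})$, for one ReLU layer and for arbitrary encoders alike. In this model, finding no interaction circuit in a trained network does not by itself show that training failed.

## A Other Considerations

### A.1 Can the $s^2/d$ Rate Be Improved?

For $s\to\infty$ and $s^2\ll d\ll m^2$, only its constant can be improved.

For $d<n_2$, put $\gamma=\sigma_2^2(n_2/d-1)/\pi_0$. Lemma 1 gives $V_0+V_1+V_2\ge\gamma\kappa^2$. Minimizing (1) over $\kappa$ shows that every network has

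$$L\ge\frac{\gamma}{3+18\gamma}=(1-o(1))\frac{s^2}{6d}.$$

For an upper bound, use the construction of Theorem 3 with all $p_k=p=c/s$. Let $u_{ij}$ average $y_k/\rho_k$ over the whole class $\{i,j\}$, and output

$$z_{ij}=1-(1-p)(u_i+u_j)+(1-2p)u_{ij}.$$

When only $j$ is active, $u_i$ has mean exactly $1/(1-p)$. When neither is active, all three means are $1$. So the output is unbiased for every $t$.

The three class sizes are $(1+o(1))$ times $dp$, $dp$ and $dp^2$, except with probability $o(s^2/d)$, in which case we output $0$. The expected loss is therefore $(1+o(1))(e^c-1)s^2/(3c^2d)$. At $c=1.6$, this is asymptotically within a factor $3.1$ of the lower bound.

## B Proof of Lemma 2

We test the output against the noise with which the network stores input $j$, and show that activating a random input $i$ barely changes the correlation.

**Notation.** In this appendix $i$ and $j$ are independent and uniform in $[m]$. Set $z_{ii}=\mu_0$ and $w_{ij}=z_{ij}-\mu_0$. Since $\Pr(t\ge1)=O(q)$, we have $\mathbb E_{ij}\|w_{ij}\|^2=O(\varepsilon)$. Define

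$$\sigma^2=q(1-q),\qquad\chi_j=\frac{v_j-q}\sigma,\qquad M=\frac{n_1}{d_1}\ge1,\qquad\psi_j=MP\chi_j-\chi_j.$$

The hypotheses and $d_1\le d$ give $\sigma^2M=\Theta(\varepsilon)$. Schur's lemma gives $\mathbb E_j\chi_j\otimes\chi_j=P_1/n_1$. It follows that

$$\sum_j\psi_j=0,\qquad\mathbb E_j\langle\chi_j,\psi_j\rangle=0,\qquad\mathbb E_j\|\psi_j\|^2=M-1.\tag{5}$$

Because $\langle w_{ij},P\chi_j\rangle=\langle w_{ij},\chi_j\rangle$, we also have

$$\mathbb E_{ij}\langle w_{ij},\psi_j\rangle=(M-1)\Big(1-\frac1m\Big)\frac{a\sigma_1^2}{2\sigma}=a\sigma(M-1)+o(\sigma M).\tag{6}$$

Let $\widetilde{\mathbb E}$ average over $i$, $j$ and $S$ conditioned on $i\in S$. Its density is $v_i/q=1+\sigma\chi_i/q$. Under this law, $S$ and $j$ remain independent and uniform.

**Comparison with independent inputs.** Each $f\in H_1\oplus H_2$ has a unique expression [5]

$$f=\sum_kg_k\chi_k+\sum_{k<l}g_{kl}\chi_k\chi_l,\qquad\sum_kg_k=0,\qquad\sum_{l\ne k}g_{kl}=0\ \text{ for each }k,$$

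where $g_{lk}=g_{kl}$. Expanding the square gives

$$\|f\|^2=\frac m{m-1}\sum_kg_k^2+\frac{\Pr(v_1=v_2=1,\ v_3=v_4=0)}{\sigma^4}\sum_{k<l}g_{kl}^2.$$

Both factors tend to $1$. Let $\|\cdot\|_*$ be the norm for independent Bernoulli($q$) inputs, under which the multilinear monomials in $\chi$ are orthonormal. Then $\|f\|_*=(1+o(1))\|f\|$ for polynomials of the above form.

Independent inputs have exactly $s$ ones with probability $\Omega(s^{-1/2})$. So every function $F$ on the cube satisfies

$$\|F\|^2\le O(\sqrt s)\,\|F\|_*^2.\tag{7}$$

**Removing input $i$.** Write $\psi_j=\psi_j^i+\chi_i\,\partial_i\psi_j$, where $\psi_j^i$ and $\partial_i\psi_j$ do not involve $\chi_i$. Each monomial has at most two variables, so $\sum_i\|\partial_i\psi_j\|_*^2\le2\|\psi_j\|_*^2$. By (5), (7) and $v_i/q\le1/q$,

$$\mathbb E_{ij}\|\psi_j-\psi_j^i\|^2=O\Big(\frac{\sqrt s\,M}m\Big),\qquad\widetilde{\mathbb E}(\psi_j-\psi_j^i)^2=O\Big(\frac M{\sqrt s}\Big).\tag{8}$$

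Both are $o(M)$. In particular, $\widetilde{\mathbb E}(\psi_j^i)^2=M-1+o(M)$.

**The effect of conditioning.** For real coefficients $\beta_{ij}$, each monomial of $\sum_{ij}\beta_{ij}\chi_i\psi_j^i$ arises from at most three values of $i$. Hence

$$\Big\|\sum_{ij}\beta_{ij}\chi_i\psi_j^i\Big\|^2\le O(\sqrt s)\sum_i\Big\|\sum_j\beta_{ij}\psi_j\Big\|_*^2\le O(\sqrt s\,M^2)\sum_{ij}\beta_{ij}^2.$$

The last step uses $\|MP-I\|\le M$ and $\|\sum_j\beta_j\chi_j\|^2\le2\sum_j\beta_j^2$.

So the operator $\sum_{ij}\chi_i\psi_j^i\otimes\chi_i\psi_j^i$ has norm $O(\sqrt s\,M^2)$. All $w_{ij}$ lie in one space of dimension at most $d+1$. The projections of the functions $\chi_i\psi_j^i$ onto that space therefore have total squared norm $O(d\sqrt s\,M^2)$. By Cauchy–Schwarz,

$$\big|\mathbb E_{ij}\langle w_{ij},\chi_i\psi_j^i\rangle\big|=O\Big(\frac{\sqrt{\varepsilon d}\;s^{1/4}M}m\Big)=O(s^{-1/4}qM).$$

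Using the density $1+\sigma\chi_i/q$ together with (6) and (8), we obtain

$$\widetilde{\mathbb E}\,w_{ij}\psi_j^i=a\sigma(M-1)+o(\sigma M).\tag{9}$$

**The variance bound.** Define the residual

$$R=w_{ij}+(\mu_0-\mu_1)-(\mu_2-\mu_1)v_j.$$

When $i\in S$ and $j\ne i$, it equals $z_{ij}-\mu_t$. Hence

$$\widetilde{\mathbb E}R^2\le V_1+qV_2+O(1/m)=V_1+o(\varepsilon).$$

By (5) and linearity, $\sum_j\psi_j^i=0$, so $\widetilde{\mathbb E}\psi_j^i=0$. Also by (5), $\widetilde{\mathbb E}v_j\psi_j=0$, and then (8) gives $\widetilde{\mathbb E}v_j\psi_j^i=o(\sqrt{qM})=o(\sigma M)$. Thus (9) holds with $R$ in place of $w_{ij}$. Finally,

$$\widetilde{\mathbb E}R^2\ge2a\sigma\,\widetilde{\mathbb E}R\psi_j^i-a^2\sigma^2\,\widetilde{\mathbb E}(\psi_j^i)^2=a^2\sigma^2(M-1)-o(\varepsilon).$$

Since $\sigma^2(M-1)=s/d_1-q+o(\varepsilon)$, the lemma follows. ∎
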